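# Information Theoretic Lower Bounds for Empirical Risk Minimization with Applications to Multiclass Learning and Sample Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, if some empirical risk minimization (ERM) rule learns, then some ERM rule learns without encoding its training sample: its learning capacity vanishes. We show that this implication fails for general 0-1 losses. For every $\delta>0$, we construct a family of finite sets of integers on which one ERM rule attains the rates of a class of constant VC dimension, $O(1/\sqrt m)$ in general and $O(\log m/m)$ in the realizable case. Yet *every* ERM rule, randomized or not, has capacity at least $1-\delta$ at every large sample size $m$. An observer who knows the distribution can list almost all of the training examples from the output. The separation is sharp, since any class on a countable domain that is learnable at rate $o(1/\sqrt m)$ has an ERM rule of capacity $O(1/m)$. We give two applications. First, the separation holds in multiclass classification with countably many labels. Second, a class that is learnable by ERM can require linear conditional mutual information of every ERM rule, and linear size of every proper compression scheme.

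## 1. Introduction

Let $\mathcal H$ be a hypothesis space, $\mathcal Z$ a domain, and $f:\mathcal H\times\mathcal Z\to\{0,1\}$ a loss. Given a sample $S=(z_1,\dots,z_m)$ drawn i.i.d. from a distribution $\mathcal D$, an ERM rule returns

$$\hat{\mathbf h}\in\arg\min_{h\in\mathcal H}\Big\{F_S(h)=\frac1m\sum_{i=1}^m f(h,z_i)\Big\}.\tag{1}$$

Write $F(h)=\mathbb E_{\mathbf z\sim\mathcal D}f(h,\mathbf z)$. The rule *learns* if its excess risk $\mathbb E F(\hat{\mathbf h})-\inf_hF(h)$ tends to zero uniformly in $\mathcal D$.

Eq. (1) leaves ties open, and the way they are broken determines how much the output reveals about the sample. We measure this as in (Alabdulmohsin, 2015; 2018).

**Definition 1** (Learning Capacity)**.** *Let $\hat{\mathbf z}$ be a uniformly random entry of $S$. The variational information $\mathcal J(\hat{\mathbf h};\hat{\mathbf z})$ is the total variation distance between the joint law of $(\hat{\mathbf h},\hat{\mathbf z})$ and the product of its marginals. The capacity of a rule $\mathcal L$ at sample size $m$ is $C_m(\mathcal L)=\sup_{\mathcal D}\mathcal J(\hat{\mathbf h};\hat{\mathbf z})$.*

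The capacity equals the largest expected generalization gap of $\mathcal L$ over all distributions and all $[0,1]$-valued losses. For this reason, vanishing capacity is called *uniform generalization*. Our starting point is the following result, which we need only for countable classes.

**Theorem 1** (Alabdulmohsin, 2018)**.** *If a 0-1 loss class has finite VC dimension, then the ERM rule that breaks ties by a fixed well-ordering has vanishing capacity. In binary classification, an ERM rule with vanishing capacity exists only if the VC dimension is finite.*

The same paper observes that the converse fails for general 0-1 losses. Its example is the problem of learning a set of integers under the loss $\mathbb I\{z\notin h\}$. If the whole domain is a hypothesis, then returning it is an ERM rule of capacity zero, whatever the VC dimension.

Theorem 1 has a consequence that makes no mention of the VC dimension and is not affected by this example. In binary classification, *if some ERM rule learns, then some ERM rule has vanishing capacity*. We ask whether this holds for all 0-1 losses. In other words, can a learner that fits the data optimally and generalizes always do so without memorizing the data?

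Earlier work does not settle this question. With infinitely many labels, some ERM rules can learn while others fail (Daniely et al., 2015), and there are learnable classes on which all of them fail (Daniely & Shalev-Shwartz, 2014). In the latter case the capacity is large simply because every ERM rule overfits.

Memorization is known to be necessary for near-optimal accuracy at a given sample size, under suitable priors (Feldman, 2020; Brown et al., 2021). In stochastic convex optimization, where the loss is real-valued, sample-efficient learners can be forced to expose a constant fraction of their examples (Attias et al., 2024; Voitovych et al., 2025).

For distribution-free learning with 0-1 losses, the known results point the other way. Every VC class has an ERM rule with logarithmic conditional mutual information (Steinke & Zakynthinou, 2020) and a proper compression scheme of bounded size (Chernikov, 2026). Every learnable multiclass class has an improper compression scheme of nearly logarithmic size (David et al., 2016).

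## 2. Contributions

Our main contribution is a negative answer, obtained within the problem of learning sets of integers.

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $c,m_0$ and a family $\mathcal H$ of finite subsets of $\mathbb N$ such that, under the loss $\mathbb I\{z\notin h\}$:*

1. *There is a deterministic ERM rule $\mathcal L^\star$ with $\mathbb E|F(\hat{\mathbf h})-F_S(\hat{\mathbf h})|\le c/\sqrt m$ for every distribution and every $m\ge2$. If some hypothesis has zero risk, then $\mathbb EF(\hat{\mathbf h})\le c\log m/m$.*
2. *Every ERM rule $\mathcal L$, deterministic or randomized, has $C_m(\mathcal L)\ge1-\delta$ for all $m\ge m_0$.*

One class serves all sample sizes. It is countable, so measurability plays no role, and the learner is computationally unrestricted. At the cost of a logarithmic factor in the rates, the capacity can be forced to tend to $1$ (Corollary 1). A version for approximate minimizers also holds (Corollary 2).

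Second, we show that the rate $1/\sqrt m$ is the exact threshold. A class on a countable domain that can be learned any faster has an ERM rule of capacity at most $2/m$ (Proposition 3).

Finally, we transfer Theorem 2 to multiclass classification and derive linear lower bounds for conditional mutual information and proper sample compression.

The proof borrows several tools.

- We count only the loss patterns that a rule can output, following (Daniely et al., 2015).
- We use finite groups without short cycles of cosets. Such groups are due to (Januszkiewicz & Świątkowski, 2006; Otto, 2012), and our self-contained proof follows Otto's amalgamation method. Related graphs appear in the private learning lower bound of (Stemmer & Tsfadia, 2026).
- Lemma 2 adapts the random construction of set systems without small $\varepsilon$-nets (Komlós et al., 1992).
- Lemma 4 is due to (Farber, 1989).

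The new ingredient is a family of hypotheses defined by increasing paths in a ranked coset graph. On any sample, the loss pattern of such a hypothesis is a clique or is determined by two examples (Lemma 3). Nevertheless, no learner can select a suitable one without revealing nearly all of its examples (Lemma 6).

## 3. Notation

Domains are countable, logarithms are natural, and $[n]=\{1,\dots,n\}$. We identify a hypothesis with the set on which its loss is zero, so that $f(h,z)=\mathbb I\{z\notin h\}$. Its *trace* on a set $U$ is $h\cap U$. A distribution is *realizable* if some hypothesis has zero risk. Learning rules return members of $\mathcal H$ and are defined for all sample sizes.

For a deterministic rule $\mathcal L$ and a finite nonempty $U\subseteq\mathcal Z$, let

$$\mathcal P(U)=\{\mathcal L(S)\cap U:\ S\in U^m,\ m\ge1\},\qquad \Pi_{\mathcal L}(s)=\max_{|U|\le s}|\mathcal P(U)|.$$

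A *hole* in a graph is an induced cycle of length at least four. We use the inequalities of Hoeffding and McDiarmid, the maximal inequality for sub-Gaussian variables, and Dudley's entropy bound in their standard forms (Boucheron et al., 2013).

## 4. ERM Rules with Few Loss Patterns

We begin by showing that $\Pi_{\mathcal L}$ controls the risk of an ERM rule as the growth function controls that of a VC class. Since $\mathbb EF_S(\hat{\mathbf h})\le\inf_hF(h)$, every bound on the generalization gap below also bounds the excess risk.

**Proposition 1.** *A deterministic ERM rule $\mathcal L$ satisfies*

$$\mathbb E|F(\hat{\mathbf h})-F_S(\hat{\mathbf h})|\le\sqrt{\frac{2\log(2\Pi_{\mathcal L}(2m))}{m}}.$$

*On realizable distributions, it satisfies $\mathbb EF(\hat{\mathbf h})\le(\log_2\Pi_{\mathcal L}(2m)+2)/m$.*

*Proof.* Draw $m$ pairs $(z_i,z_i')$ of independent examples, and let $U$ be the set of points drawn. Let independent uniform signs $\sigma_i$ decide which member of each pair enters $S$. The other members form a ghost sample. Put

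$$\Delta(P)=\sum_{i=1}^m\sigma_i\big(\mathbb I\{z_i\in P\}-\mathbb I\{z_i'\in P\}\big).$$

By Jensen's inequality,

$$\mathbb E|F(\hat{\mathbf h})-F_S(\hat{\mathbf h})|\le\frac1m\,\mathbb E|\Delta(\hat{\mathbf h}\cap U)|.\tag{2}$$

The trace $\hat{\mathbf h}\cap U$ belongs to $\mathcal P(U)$, which does not depend on the signs. The maximal inequality gives the first bound.

In the realizable case, $\hat{\mathbf h}$ makes no error on $S$. A fixed trace makes no error on $S$ and at least $t$ errors on the ghost sample with probability at most $2^{-t}$. Summing $\min\{1,\Pi_{\mathcal L}(2m)2^{-t}\}$ over $t\ge1$ gives the second bound. □

When the growth is polynomial, the logarithm in the first bound can be removed, even if the VC dimension is infinite.

**Proposition 2.** *If a deterministic ERM rule satisfies $\Pi_{\mathcal L}(s)\le(s+1)^d$ for all $s$, then $\mathbb E|F(\hat{\mathbf h})-F_S(\hat{\mathbf h})|\le c/\sqrt m$, where $c$ depends only on $d$.*

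*Proof.* All constants below depend only on $d$. Fix the pairs in the previous proof, let $\nu$ be the empirical distribution of their $2m$ entries, and put $\omega=\max_h\nu(h)$. Every trace of $\mathcal H$ on a finite nonempty set $V$ is contained in a member of $\mathcal P(V)$, as one sees by running $\mathcal L$ on a list of the points of that trace.

*Step 1: the optimum on a subsample.* Let $\nu_s$ and $\nu_s'$ be the empirical distributions of two independent samples of size $s$ from $\nu$, and let $\phi(s)=\mathbb E\max_h\nu_s(h)$. The maximum may be taken over $\mathcal P(V)$, where $V$ is the set of points in the two samples. Writing $\nu_s=\frac12(\nu_s+\nu_s')+\frac12(\nu_s-\nu_s')$ and symmetrizing as above gives

$$\phi(s)\le\phi(2s)+\sqrt{\frac{d\log(2s+1)}{2s}}.$$

Since $\nu$ has finite support, $\phi(s)\to\omega$. Summing over $s,2s,4s,\dots$ yields $\phi(s)\le\omega+c_1s^{-1/3}$.

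*Step 2: packing the near-optimal hypotheses.* Let $0<\gamma\le1$. Suppose that $h_1,\dots,h_J$ satisfy $\nu(h_i)\ge\omega-\gamma$, and $\nu(h_i\triangle h_j)\ge8\gamma$ for $i\ne j$. Then $\nu(h_i\cup h_j)\ge\omega+3\gamma$ for $i\neq j$.

Take $s=\lceil c_2\gamma^{-3}\rceil$ with $c_2\ge1$, so that $s\gamma^2\ge s^{1/3}$. For large enough $c_2$ we have $\phi(s)\le\omega+\gamma$ and $2e^{-2s\gamma^2}\le\frac12(s+1)^{-d}$. Draw $s$ points from $\nu$, forming a set $V$, and assign to each $h_i$ a member of $\mathcal P(V)$ that contains $h_i\cap V$.

If $h_i$ and $h_j$ receive the same member, then $\nu_s(h_i\cup h_j)\le\max_h\nu_s(h)$. For $i\ne j$, this forces the left side to fall $\gamma$ below its mean or the right side to rise $\gamma$ above its mean. By Hoeffding's and McDiarmid's inequalities, this has probability at most $2e^{-2s\gamma^2}$.

On the other hand, by Cauchy–Schwarz, at least $J^2(s+1)^{-d}$ ordered pairs always receive the same member. Hence

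$$J^2(s+1)^{-d}\le J+\tfrac12J^2(s+1)^{-d},$$

and so $J\le2(s+1)^d\le c_3\gamma^{-3d}$.

*Step 3: chaining.* Let $\mathcal P_0=\{P\in\mathcal P(U):\nu(P)\ge\omega-m^{-1/3}\}$. In the distance $\nu(P\triangle P')$, every $8\gamma$-separated subset of $\mathcal P_0$ has at most $c_4\gamma^{-3d}$ members. For $\gamma\ge m^{-1/3}$ this is Step 2, and for smaller $\gamma$ it follows from $|\mathcal P_0|\le(2m+1)^d$.

The process $\Delta$ is sub-Gaussian for the metric $2\sqrt{m\,\nu(P\triangle P')}$. Dudley's bound therefore gives $\mathbb E\max_{P\in\mathcal P_0}|\Delta(P)|\le c_5\sqrt m$.

The fraction of $S$ lying in $P$ is $\nu(P)+\Delta(P)/(2m)$. The output maximizes this fraction, and some $P\in\mathcal P(U)$ has $\nu(P)=\omega$. Thus $\hat{\mathbf h}\cap U\in\mathcal P_0$ unless $\max_{\mathcal P(U)}|\Delta|>m^{2/3}$. That event has probability at most $2(2m+1)^de^{-m^{1/3}/2}$. Since $|\Delta|\le m$, Eq. (2) completes the proof. □

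## 5. A Loss Class on Which ERM Must Memorize

Theorem 2 and its variants follow from one construction.

**Theorem 3.** *Let $m_0$ be at least a sufficiently large absolute constant. For each integer $M\ge m_0$, let $0<\delta_M\le1/2$ and $(\log M)/\delta_M\le\lambda_M\le\sqrt M$. Put $\Lambda(s)=\sup_M\lambda_M\min\{1,s/M\}$. There is a family $\mathcal H$ of finite subsets of $\mathbb N$ with the following properties.*

1. *A deterministic ERM rule $\mathcal L^\star$ satisfies $\Pi_{\mathcal L^\star}(s)\le(s+1)^9e^{56\Lambda(s)}$ for all $s$.*
2. *For every learning rule and every $m\ge m_0$, there are a realizable distribution, uniform on $m^3$ points, and a map $W$ from $\mathcal H$ to sets of at most $m$ points, such that with probability at least $1-3/m$ one of the following holds:*
   - *$\hat{\mathbf h}$ errs on more than $\delta_m^2\lambda_m$ training examples;*
   - *$W(\hat{\mathbf h})$ has at least $\lfloor(1-\delta_m)m\rfloor$ points, and all of them are training examples.*

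### 5.1. Groups without Short Cycles of Cosets

**Lemma 1.** *Let $n,R\ge2$ and $N\ge4$. There is a finite group $G$, generated by elements $e_1,\dots,e_n$ of order $R$, with the following properties. Let $G_\alpha$ be the subgroup generated by $\{e_j:j\in\alpha\}$, and call a left coset of $G_\alpha$ with $\alpha\ne[n]$ a cell.*

(a) *$G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$.*

(b) *Pairwise intersecting cells have a common element.*

(c) *For $4\le\ell\le N$, there is no cyclic sequence of $\ell$ cells in which consecutive cells intersect and all other pairs are disjoint.*

*Proof.* We construct finite groups $G_\gamma$ with generators $(e_j)_{j\in\gamma}$ by induction on $|\gamma|$, for all $\gamma\subseteq[n]$. We maintain that, for each $\beta\subseteq\gamma$, two maps are well-defined homomorphisms:

- the *inclusion* $G_\beta\to G_\gamma$, which preserves the generators;
- the *deletion* $G_\gamma\to G_\beta$, which sends the generators outside $\beta$ to $1$ and preserves the others.

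Their composition is the identity, so $G_\beta$ is a subgroup of $G_\gamma$. Property (a) then holds in $G_\gamma$, because deletion onto $G_\beta$ fixes each element of $G_\alpha\cap G_\beta$ and maps it into $G_{\alpha\cap\beta}$.

*The construction.* Let $G_\emptyset$ be trivial and let $G_{\{j\}}$ be cyclic of order $R$. For $|\gamma|\ge2$, a *$\gamma$-chain* is a set $X=V_1\cup\dots\cup V_\ell$ with $1\le\ell\le N$, such that:

- each piece $V_i$ carries a free transitive right action of $G_{\alpha_i}$, for some $\alpha_i\subsetneq\gamma$;
- $V_i\cap V_{i+1}$ is a single orbit of $G_{\alpha_i\cap\alpha_{i+1}}$ in both pieces, and the two actions of this group on it agree;
- non-consecutive pieces are disjoint.

For $j\in\gamma$, put $x*e_j=xe_j$ if $x$ lies in a piece $V_i$ with $j\in\alpha_i$, and put $x*e_j=x$ otherwise. This is a well-defined permutation of $X$. There are finitely many $\gamma$-chains up to isomorphism. Let $G_\gamma$ be the group that these permutations generate on the disjoint union of one chain of each isomorphism type. The one-piece chains show that the deletion maps are well defined.

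*The inclusion maps.* Let $\beta\subsetneq\gamma$, and let $w$ be a word in the generators of $G_\beta$ that equals $1$ in $G_\beta$. We must show that $w$ acts trivially on every $\gamma$-chain $X$.

Split each $V_i$ into orbits of $G_{\alpha_i\cap\beta}$, and call these *parts*. By (a) in $G_{\alpha_i}$, a part of $V_i$ meets $V_i\cap V_{i\pm1}$ either in the empty set or in one orbit of $G_{\alpha_i\cap\alpha_{i\pm1}\cap\beta}$. It therefore meets at most one part of $V_{i\pm1}$, and meets it in exactly that orbit. Consequently, each orbit of $X$ under the generators in $\beta$ is a union of parts, one from each piece in a run of consecutive pieces.

If $\beta\subseteq\alpha_i$ for a piece in this run, then its part is already the whole orbit, and $G_\beta$ acts on it. Otherwise the orbit is a $\beta$-chain with its own action $*$, or a single point when $|\beta|=1$. In each case $w$ acts trivially. This completes the induction, and we set $G=G_{[n]}$.

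*A retraction.* Let $V_1,\dots,V_\ell$, with $\ell\le N$, be cells such that consecutive ones intersect and all other pairs are disjoint. By (a), their union $X$ is an $[n]$-chain under right multiplication, so $G$ acts on $X$ by $*$. Fix $x_0\in X$ and define

$$\rho:G\to X,\qquad\rho(t)=x_0*(x_0^{-1}t).$$

Then $\rho(tg)=\rho(t)*g$. If $\rho$ fixes one element of a piece, it fixes the whole piece. Hence $\rho$ fixes $X$ pointwise.

For $x\in X$ and $g\in G_\beta$, we get $\rho(xg)=x*g\in xG_\beta$, since each letter of $g$ either multiplies the current element or fixes it. Thus *$\rho$ maps every cell that meets $X$ into itself*.

For (b), use induction on the number of cells. Take $X$ to be the last cell, and apply $\rho$ to a common element of the others.

For (c), suppose that $V_1,\dots,V_\ell$ is such a cyclic sequence. Take $X=V_1\cup\dots\cup V_{\ell-2}$ and $t\in V_{\ell-1}\cap V_\ell$. Then $\rho(t)\in V_{\ell-1}\cap V_\ell\cap V_i$ for some $i\le\ell-2$. This forces both $i=\ell-2$ and $i=1$, contradicting $\ell\ge4$. □

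### 5.2. The Hypothesis Space

We build a finite class $\mathcal H_M$ for each $M\ge m_0$. Write $\delta=\delta_M$ and $\lambda=\lambda_M$, and set

$$n=M^3,\qquad k=\lfloor(1-\delta)M\rfloor,\qquad r=\delta^2\lambda,\qquad L=\binom nk.$$

Let $G$ be given by Lemma 1 with $R=nM$ and $N=6L$.

**The graph.** A *vertex* is a pair $(J,V)$, where the *type* $J\subseteq[n]$ has size $1$ or $k$, and $V$ is a left coset of $G_{[n]\setminus J}$. Vertices with $|J|=1$ are *points*, and we identify their types with elements of $[n]$. Vertices with $|J|=k$ are *hubs*. Let $\mathcal Z_M$ be the set of points.

Two distinct vertices are adjacent if their cells intersect. Vertices of the same type are never adjacent. By Lemma 1(c), the graph has no hole of length at most $6L$.

**Hub hypotheses.** Number the $k$-subsets of $[n]$ from $1$ to $L$. The *rank* of a hub is the number of its type, and every point has rank $L+1$. Adjacent vertices have different ranks unless both are points.

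A vertex $x$ *reaches* $y$ if there is a path from $x$ to $y$ along which the rank strictly increases. Paths of length zero are allowed. Such an *increasing path* has at most $L$ edges, and only its last vertex can be a point. For each hub $a$, define

$$h_a=\{z\in\mathcal Z_M:\ a\text{ reaches }z\}.$$

**Pool hypotheses.** We add hypotheses that fit any $k$ points, but fail on $M$ points of typical types. Let $q=\lfloor M/(14\lambda)\rfloor$. Since $M$ is large, we have $q\ge M/(28\lambda)\ge M^{1/3}\ge2$ and $q\le k$. For $0\le s\le k$, put

$$I_s=q+\lceil M^2(1-1/q)^{-s}\rceil\le3M^2(1-1/q)^{-s}.$$

**Lemma 2.** *There are sets $E_1,\dots,E_{I_k}\subseteq[n]$ with the following properties.*

(a) *For $s\le k$, every set of at most $s$ elements of $[n]$ is disjoint from some $E_i$ with $i\le I_s$. If $s<q$, one can take $i\le s+1$.*

(b) *All but a $1/M$ fraction of the $M$-subsets $T\subseteq[n]$ satisfy $|T\cap E_i|>r$ for every $i$.*

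*Proof.* Let $E_1,\dots,E_q$ be the fibers of a uniformly random map $[n]\to[q]$. They are disjoint, which gives the second claim of (a). Form the remaining sets by including each element independently with probability $1/q$.

A fixed $s$-set meets all of $E_{q+1},\dots,E_{I_s}$ with probability at most $e^{-M^2}$. Hence (a) fails with probability at most $(n+1)^Me^{-M^2}<1/2$.

For a fixed $M$-set $T$, each $|T\cap E_i|$ is binomial with parameters $M$ and $1/q$. With $\theta=\delta/4$, Markov's inequality gives

$$\Pr\big[|T\cap E_i|\le r\big]\le\theta^{-r}\Big(1-\frac{1-\theta}q\Big)^M\le\theta^{-r}\Big(1-\frac1q\Big)^Me^{2\theta M/q}.$$

We have $M-k\ge\delta M$, $M/q\ge14\lambda$ and $\delta\log(4/\delta)\le2$. By a union bound over $i$, the set $T$ violates the condition in (b) with probability at most

$$3M^2\exp\Big(r\log\frac4\delta-\frac{\delta M}{2q}\Big)\le3M^2e^{-5\delta\lambda}\le3M^{-3}.$$

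By Markov's inequality again, (b) fails with probability at most $3M^{-2}<1/2$. □

The $i$-th *pool hypothesis* is the set of all points whose type lies outside $E_i$. The class $\mathcal H_M$ consists of the hub hypotheses and the pool hypotheses. Finally, we identify the disjoint union of the sets $\mathcal Z_M$ with $\mathbb N$ and put $\mathcal H=\bigcup_M\mathcal H_M$.

### 5.3. An ERM Rule That Generalizes

Suppose that two distinct non-adjacent points $u,v$ are reached by a common hub. Fix such a hub $b(u,v)$ of the highest possible rank.

**Lemma 3.** *Let $U\subseteq\mathcal Z_M$, and let $a$ be a hub whose trace $K=h_a\cap U$ is not a clique. Then $K=h_{b(u,v)}\cap U$ for some $u,v\in U$.*

*Proof.* Among the non-adjacent pairs of distinct points of $K$, choose $u,v$ for which $b=b(u,v)$ has the lowest rank, say $t$. Let $X$ be the set of vertices of rank greater than $t$ that reach $u$. Define $Y$ in the same way for $v$.

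The sets $X$ and $Y$ are disjoint, and no edge joins them. Indeed, their only points are $u$ and $v$, which are distinct and non-adjacent. A common vertex, or the lower end of a joining edge, would therefore be a hub of rank greater than $t$ that reaches both $u$ and $v$.

*Claim: every walk from $u$ to $v$ with at most $4L$ edges contains a vertex outside $X\cup Y$ that is equal or adjacent to $b$.*

Suppose not. Take increasing paths from $b$ to $u$ and to $v$. With $b$ removed, they lie in $X$ and $Y$ respectively. Attach them to the walk. The result is a walk with at most $6L-2$ edges, from a neighbor of $b$ in $X$ to a neighbor of $b$ in $Y$. It avoids $b$, and every neighbor of $b$ on it belongs to $X\cup Y$.

In the subgraph induced by this walk, take a shortest path from a neighbor of $b$ in $X$ to a neighbor of $b$ in $Y$. This path is induced and has at least two edges, and none of its interior vertices is adjacent to $b$. Together with $b$, it forms a hole of length at most $6L$. This contradiction proves the claim.

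Apply the claim first to the walk formed by increasing paths from $a$ to $u$ and to $v$. The resulting vertex $x$ reaches $u$ or $v$ but lies outside $X\cup Y$, so its rank is at most $t$. Being equal or adjacent to $b$, it reaches $b$. Since $a$ reaches $x$, it reaches $b$, and so $h_b\cap U\subseteq K$.

For the reverse inclusion, let $z\in K\setminus\{u,v\}$. Join $u$ to $z$ by an edge if they are adjacent. Otherwise join them by increasing paths from $b(u,z)$, whose rank is at least $t$. Join $z$ to $v$ in the same way. Every vertex of this walk outside $X\cup Y$ has rank at least $t$ and reaches $z$. By the claim, one of these vertices is equal or adjacent to $b$, and hence is reached by $b$. Thus $z\in h_b$. □

**Lemma 4** (Farber, 1989)**.** *A graph with $s\geq1$ vertices and no hole of length four has at most $1+\binom s2$ maximal cliques.*

*Proof.* Delete a vertex $v$. The map $Q\mapsto Q\setminus\{v\}$ is injective on maximal cliques. If $Q\setminus\{v\}$ is not maximal in the smaller graph, then $v\in Q$, and some non-neighbor $u$ of $v$ is adjacent to all of $Q\setminus\{v\}$. The common neighbors of $u$ and $v$ form a clique, so $Q$ consists of $v$ and all of them. Thus $u$ determines $Q$, and there are at most $s-1$ such cliques. The bound follows by induction. □

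We now define a rule for a sample $S$ from $\mathcal Z_M$. All unspecified choices are fixed in advance.

1. If some pool hypothesis minimizes $F_S$ over $\mathcal H_M$, return the first one that does.
2. Otherwise take a minimizer $h_a$, and let $K$ be the set of sample points in $h_a$. If $K$ is not a clique, return $h_a$.
3. If $K$ is a clique, choose $k$ of its points. Return $h_{a'}$, where the type of the hub $a'$ is the set of their types and its cell is the intersection of their cells.

**Lemma 5.** *This is a well-defined ERM rule for $\mathcal H_M$. On any set $U\subseteq\mathcal Z_M$ of at most $s$ points, its outputs on samples from $U$ have at most $s^2+3(s+1)^6e^{56\lambda\min\{1,s/M\}}$ distinct traces.*

*Proof.* In steps 2 and 3 we have $|K|>k$. Otherwise, by Lemma 2(a), a pool hypothesis would contain $K$ and be a minimizer.

In step 3, the chosen points have distinct types, so $a'$ is a hub by Lemma 1(a) and (b). By Lemma 1(b), $a'$ is adjacent to every point of every clique of points that contains $K$. Hence $h_{a'}$ contains all such cliques. In particular, it contains $K$ and is a minimizer.

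It follows that the trace on $U$ of an output of step 2 or 3 is either not a clique, or is a maximal clique of $U$. By Lemmas 3 and 4, there are at most $1+2\binom s2\le s^2$ such traces.

Consider step 1. If $s\le k$, then Lemma 2(a) provides a pool hypothesis with zero empirical risk, and the index returned is at most the index of that hypothesis. So the index is at most $s+1$ when $s<q$. When $s\ge q$, it is at most

$$I_{\min\{s,k\}}\le3M^2e^{2\min\{s,k\}/q}\le3s^6e^{56\lambda\min\{1,s/M\}},$$

where we used $M\le q^3$ and $q\ge M/(28\lambda)$. □

*Proof of Theorem 3, part 1.* For each $M$ such that $S$ meets $\mathcal Z_M$, the rule $\mathcal L^\star$ applies the rule above to the examples in $\mathcal Z_M$. It returns a candidate that contains the most training examples. Every hypothesis lies inside a single $\mathcal Z_M$, so $\mathcal L^\star$ is an ERM rule for $\mathcal H$. A set of $s$ points meets at most $s$ of the sets $\mathcal Z_M$. Lemma 5 therefore gives

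$$\Pi_{\mathcal L^\star}(s)\le s\big(s^2+3(s+1)^6e^{56\Lambda(s)}\big)\le(s+1)^9e^{56\Lambda(s)}.\qquad\square$$

### 5.4. Recovering the Training Sample

For $g\in G$, let $Q_g$ be the set of vertices whose cell contains $g$. It is a clique with one vertex of each type. Let $B_g\subseteq Q_g$ be its $n$ points, and let $\mathcal D_g$ be uniform on $B_g$. Every hub of $Q_g$ reaches all of $B_g$, so $\mathcal D_g$ is realizable.

We say that a hub $a$ *enters $Q_g$ at $j$* if there is an increasing path from $a$ that meets $Q_g$ exactly in its last vertex, and the type of that vertex contains $j$. The next lemma shows that a learner who has not seen the point of type $j$ can hardly arrange for this to happen.

**Lemma 6.** *For each hub $a$ and each $j\in[n]$, every left coset of $G_{\{j\}}$ contains at most one element $g$ such that $a$ enters $Q_g$ at $j$.*

*Proof.* Suppose that two distinct elements $g,g'$ of one coset have this property. The vertices of $Q_g$ whose type omits $j$ form a set $Q^0$, which is also contained in $Q_{g'}$. Let $x$ and $x'$ be the points of type $j$ in $B_g$ and $B_{g'}$. They are distinct by Lemma 1(a), and hence non-adjacent.

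The two entering paths avoid $Q^0$, and their last vertices are equal or adjacent to $x$ and $x'$ respectively. So there is an induced path $x=y_0,y_1,\dots,y_\ell=x'$ that avoids $Q^0$, with $2\le\ell\le2L+2$.

Each vertex of $Q^0$ is adjacent to both ends of this path. It must then be adjacent to every $y_i$, since otherwise it would close a hole of length at most $2L+4\le6L$. In particular, $y_1$ is adjacent to all $n$ points of $B_g$. The cells of these points intersect in $\{g\}$, so Lemma 1(b) gives $y_1\in Q_g$.

As $y_1\notin Q^0$, its type contains $j$, and its cell is contained in the cell of $x$. The cell of $y_2$ meets that of $y_1$, so $y_2$ is adjacent to $y_0$. This contradicts the fact that the path is induced. □

*Proof of Theorem 3, part 2.* Take $M=m$. For each hub hypothesis $h\in\mathcal H_M$, fix one hub $a(h)$ with $h=h_{a(h)}$. For $g\in G$, define $W_g(h)$ as follows.

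- If $a(h)$ reaches a hub of $Q_g$, let $J$ be the type of the lowest-ranked such hub. Then $W_g(h)$ consists of the $k$ points of $B_g$ with types in $J$.
- If $a(h)$ reaches no hub of $Q_g$ and $|h\cap B_g|\le M$, then $W_g(h)=h\cap B_g$.
- In all other cases, and for all other $h\in\mathcal H$, put $W_g(h)=\emptyset$.

Draw $g$ uniformly from $G$. Independently, draw $M$ i.i.d. uniform types from $[n]$, and let $T$ be the set they form. The corresponding points of $B_g$ form a sample $S\sim\mathcal D_g^M$. Consider three bad events.

(i) The types are not distinct. This has probability at most $\binom M2/n\le1/M$.

(ii) The types are distinct, but $|T\cap E_i|\le r$ for some $i$. This has probability at most $1/M$ by Lemma 2(b).

(iii) The output is a hub hypothesis of $\mathcal H_M$, and $a(\hat{\mathbf h})$ enters $Q_g$ at some $j\notin T$.

To bound (iii), fix the types, the internal randomness of the learner, and some $j\notin T$. As $g$ ranges over a left coset of $G_{\{j\}}$, the sample does not change, and neither does $\hat{\mathbf h}$. The coset has $R$ elements, so by Lemma 6 an entry at $j$ has probability at most $1/R$. Hence (iii) has probability at most $n/R=1/M$.

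Suppose that no bad event occurs and that $\hat{\mathbf h}$ errs on at most $r$ training examples. Since $r<M$, the output belongs to $\mathcal H_M$. Since (i) and (ii) fail, it is not a pool hypothesis. So it is a hub hypothesis, and we let $a=a(\hat{\mathbf h})$.

If $a$ reaches a hub of $Q_g$, then an increasing path to the lowest-ranked one meets $Q_g$ only in its last vertex. Since (iii) fails, its type satisfies $J\subseteq T$. Thus $W_g(\hat{\mathbf h})$ consists of $k$ training examples.

If $a$ reaches no hub of $Q_g$, then $a$ enters $Q_g$ at the type of each point of $\hat{\mathbf h}\cap B_g$. All of these points are therefore training examples, and there are at least $M-r\ge k$ of them. They form $W_g(\hat{\mathbf h})$.

The conclusion of part 2 thus holds with probability at least $1-3/M$ on average over $g$. It therefore holds for some fixed $g$, with $\mathcal D=\mathcal D_g$ and $W=W_g$. □

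### 5.5. Capacity Bounds and Their Sharpness

Take $\mathcal D$ and $W$ from Theorem 3, and let $\pi$ be the probability that $\hat{\mathbf h}$ errs on more than $\delta_m^2\lambda_m$ training examples. The event $\hat{\mathbf z}\in W(\hat{\mathbf h})$ has probability at least $1-\delta_m-\pi-4/m$ under the joint law. Under the product law, its probability is at most $m/m^3$. Hence

$$C_m(\mathcal L)\ge1-\delta_m-\pi-\frac5m.\tag{3}$$

Since $\mathcal D$ is realizable, every ERM rule has $\pi=0$.

*Proof of Theorem 2.* Take $\delta_M=\delta/2$ and $\lambda_M=(2/\delta)\log M$. Choose $m_0$ large enough that Theorem 3 applies and $5/m_0\le\delta/2$. Eq. (3) gives part 2. Since $\log(1+x)/x$ is decreasing, $\Lambda(s)\le(2/\delta)\log(s+1)$. So $\Pi_{\mathcal L^\star}(s)\le(s+1)^d$ with $d=9+112/\delta$, and Propositions 1 and 2 give part 1. □

**Corollary 1.** *There is a family of finite subsets of $\mathbb N$ on which some ERM rule has generalization gap $O(\log m/\sqrt m)$ and realizable risk $O(\log^2m/m)$, while every ERM rule satisfies $C_m(\mathcal L)\to1$.*

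*Proof.* Take $\delta_M=1/\log M$ and $\lambda_M=\log^2M$, so that $\Lambda(s)=O(\log^2(s+1))$. Apply Proposition 1 and Eq. (3). □

Memorization can also be forced when the empirical risk is minimized only up to the order of the statistical error.

**Corollary 2.** *For each $\delta\in(0,1/2)$ there is a family of finite subsets of $\mathbb N$ that is learned by an ERM rule with realizable risk $O(1/\sqrt m)$, and on which the following holds for all large $m$. Every rule whose expected empirical risk is at most $\delta^3/\sqrt m$ on all realizable distributions has capacity at least $1-2\delta-5/m$.*

*Proof.* Take $\delta_M=\delta$ and $\lambda_M=\sqrt M$, so that $\Lambda(s)\le\sqrt s$, and apply Proposition 1. Markov's inequality gives $\pi\le\delta$ in Eq. (3). □

**Remark 1.** *For this class, the order of the tolerance cannot be increased. Running $\mathcal L^\star$ on the first $\lfloor pm\rfloor\geq 1$ examples gives capacity at most $p$, and expected empirical risk $O(1/\sqrt{pm})$ on realizable distributions.*

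We next show that no separation is possible at a faster rate than the one in Theorem 2.

**Proposition 3.** *Let $\mathcal H$ be a 0-1 loss class on a countable domain. If some learning rule has worst-case excess risk $o(1/\sqrt m)$, then some ERM rule satisfies $C_m(\mathcal L)\le2/m$ for all $m$.*

*Proof.* Let $\mathcal Z'$ be the union of all hypotheses. Suppose that some finite subset of $\mathcal Z'$ is contained in no hypothesis. Take a minimal such set $Y$. It has $s\ge2$ elements, and we fix two of them, $y_1$ and $y_2$.

Let $\eta=1/(4s\sqrt m)$. Obtain $\mathcal D_1$ from the uniform distribution on $Y$ by moving mass $\eta$ from $y_1$ to $y_2$, and obtain $\mathcal D_2$ by the reverse move. Under $\mathcal D_i$, the optimal risk is $1/s-\eta$, and every trace other than $Y\setminus\{y_i\}$ has excess risk at least $\eta$.

The Kullback–Leibler divergence between $\mathcal D_1$ and $\mathcal D_2$ is $2\eta\log\frac{1+s\eta}{1-s\eta}\le\frac1{6m}$. By Pinsker's inequality, $\mathcal D_1^m$ and $\mathcal D_2^m$ are within $1/2$ in total variation. So every rule has excess risk at least $\eta/4$ under one of them, contrary to the assumption.

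Hence every finite subset of $\mathcal Z'$ lies in a hypothesis. Identify the domain with a subset of $\mathbb N$, choose $h_j\supseteq\mathcal Z'\cap[j]$ for each $j$, and return $h_{\max S}$. This is an ERM rule.

For $m\ge2$, deleting the random entry $\hat{\mathbf z}$ changes the output with probability at most $1/m$, and the output after deletion is independent of $\hat{\mathbf z}$. The joint law and the product law in Definition 1 are therefore both within $1/m$ of the same distribution. □

## 6. Applications

### 6.1. Multiclass Classification

With finitely many labels, learnability implies that the loss class has finite VC dimension (Ben-David et al., 1995), so Theorem 1 provides an ERM rule with vanishing capacity. With countably many labels, this fails.

**Theorem 4.** *For every $\delta\in(0,1)$, both conclusions of Theorem 2 hold for a countable class of classifiers with countably many labels, under the misclassification loss.*

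*Proof.* We use the labeling device of (Daniely et al., 2015). Let $\mathcal H$ be the class of Theorem 2, and take the label set $\{\bullet\}\cup\mathcal H$. For $h\in\mathcal H$, define a classifier on $\mathbb N$ by $\bar h(x)=\bullet$ if $x\in h$, and $\bar h(x)=h$ otherwise. When all labels equal $\bullet$, the problem is that of Theorem 2, which gives the lower bound.

For the upper bound, let $h_0$ be the output of $\mathcal L^\star$ on the instances labeled $\bullet$, or a fixed hypothesis if there are none. Return the empirically best classifier among $\bar h_0$ and those $\bar h$ for which $h$ occurs as a label in the sample. Any other classifier errs on every example not labeled $\bullet$, and so does no better than $\bar h_0$. This is therefore an ERM rule.

Let $U$ be a set of at most $s$ labeled examples. There are at most $s$ outputs $\bar h$ for which $h$ occurs as a label in $U$. Any other output has the form $\bar h_0$ and is correct on exactly those $(x,\bullet)\in U$ with $x\in h_0$. The rule thus has at most $\Pi_{\mathcal L^\star}(s)+s+1$ traces on $U$, and Propositions 1 and 2 apply. □

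**Remark 2.** *It is essential that an ERM rule returns a member of the class. On realizable samples, an improper learner can predict $\bullet$ everywhere unless it sees another label, and such a label names the target.*

### 6.2. Conditional Mutual Information and Proper Compression

Draw $m$ pairs of examples, denoted $\tilde Z$, and let uniform signs $\sigma$ select the sample as in Section 4. The *conditional mutual information* of a rule is $I(\hat{\mathbf h};\sigma\mid\tilde Z)$. Its *evaluated* version replaces $\hat{\mathbf h}$ by the losses of $\hat{\mathbf h}$ on $\tilde Z$ (Steinke & Zakynthinou, 2020).

A *proper compression scheme* keeps a subset of a realizable sample together with some bits of side information. From these, it reconstructs a member of $\mathcal H$ with zero empirical risk. Its size is the number of examples kept plus the number of bits.

**Theorem 5.** *For the classes of Theorems 2 and 4 and all large $m$, the following hold.*

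1. *Some ERM rule has evaluated conditional mutual information $O(\log m)$ on every distribution.*
2. *Every ERM rule has conditional mutual information at least $(1-\delta)m\log2$ on some realizable distribution. The largest possible value is $m\log2$.*
3. *Every proper compression scheme has size $\Omega(m)$ on samples of size $m$.*

*Proof.* Given $\tilde Z$, the losses of the rules constructed above take only polynomially many values. This proves part 1.

For part 2, take $\mathcal D$ and $W$ from Theorem 3, and let $k=\lfloor(1-\delta/2)m\rfloor$. The $2m$ entries of $\tilde Z$ are distinct except with probability at most $2/m$. So, on an event of probability at least $1-5/m$, the pair $(W(\hat{\mathbf h}),\tilde Z)$ determines at least $k$ of the signs. Conditioning on the indicator of this event gives

$$H(\sigma\mid\hat{\mathbf h},\tilde Z)\le\big(1+(m-k)+5\big)\log2.$$

Hence $I(\hat{\mathbf h};\sigma\mid\tilde Z)\ge(k-6)\log2\ge(1-\delta)m\log2$ for large $m$.

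This argument uses only that the rule makes no training errors on realizable samples. It therefore applies to compression followed by reconstruction. With at most $\kappa$ examples and at most $b$ bits, the output takes at most $2^{b+1}\sum_{i\le\kappa}\binom{2m}i$ values given $\tilde Z$. The logarithm of this number must be at least $(1-\delta)m\log2$, which forces $\kappa+b=\Omega(m)$. □

For comparison, the optimal size of proper compression for classes of VC dimension $d$ is $2^{\Theta(d)}$, independently of $m$ (Chernikov, 2026; Hanneke & Shaeiri, 2026). For learnable multiclass classes, the size of improper compression can be unbounded (Pabbaraju, 2024), but it never needs to be much more than logarithmic (David et al., 2016).

## 7. Conclusion

For general 0-1 losses, learnability by ERM does not imply that ERM can generalize uniformly. We constructed a countable class on which a suitable ERM rule attains the classical rates, while every ERM rule exposes all but an arbitrarily small fraction of its training sample. This can happen at the rate $1/\sqrt m$ and at no faster rate. The same class, or its multiclass version, forces linear conditional mutual information and linear proper compression.

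Two questions remain open. We do not know whether the separation persists when a consistent proper learner has realizable risk $o(\log m/m)$. In addition, the groups of Lemma 1 are extremely large, and we have not determined the smallest domain on which memorization can be forced at a given sample size.
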